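# Overparameterization cannot remove the singular points of variational quantum circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantum neural networks built as products of $M$ one-parameter unitary gates. A basic sufficient condition for a benign training landscape is *local surjectivity*: the Jacobian of the circuit has full rank at every parameter value. Wiedmann et al. (2026) ask whether it can be achieved by taking $M$ large. We prove that it cannot. On any non-abelian compact group, every such circuit has singular points, whatever the number and choice of its generators. For periodic gates this follows from classical topology. For general gates the parameter space is not compact, and we proceed through a deformation lemma for analytic quasi-periodic functions that needs no Palais–Smale condition. We also show that, for every circuit and almost every target state, the infidelity has a critical point with value strictly between zero and one. Finally, a smoothed analysis shows that the obstruction is sharp. If the generators are randomly perturbed and $M$ exceeds twice the dimension of the group, then the largest rank deficiency is exactly one.

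## 1 Introduction

We study parameterized quantum circuits, or quantum neural networks, of the form

$$
U(\theta)=e^{\theta_MX_M}\cdots e^{\theta_2X_2}e^{\theta_1X_1},\qquad \theta\in\mathbb R^M. \tag{C}
$$

The generators $X_1,\dots,X_M$ belong to the Lie algebra $\mathfrak g$ of a compact connected group $G\subseteq \mathrm U(d)$, with $d\ge2$. We write $D=\dim\mathfrak g$. The main example is $G=\mathrm{SU}(d)$, for which $D=d^2-1$. This *product-of-exponentials ansatz* covers the hardware-efficient, alternating-operator and Hamiltonian variational circuits.

Training minimizes $f(\theta)=\ell(U(\theta))$ for a loss $\ell$ on $G$. Many losses are well behaved on the group. For example, in the variational quantum eigensolver on $\mathrm{SU}(d)$, each critical point of $\ell$ is a global minimum or has a direction of negative curvature. The function $f$ inherits this property at every $\theta$ where the Jacobian of $U$ has rank $D$. The other parameter values are called *singular*. There, the gradient of $f$ can vanish although that of $\ell$ does not. A circuit without singular points is *locally surjective*.

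Local surjectivity underlies the theory of trap-free quantum control landscapes (Rabitz et al., 2004). It is also the main hypothesis of the convergence theorem of Wiedmann et al. (2026) for variational eigensolvers. Circuits (C) on $\mathrm{SU}(d)$ with $M\le D$ are known to violate it. The natural remedy is to add parameters, which makes the rank saturate and improves training in experiments (Larocca et al., 2023). Wiedmann et al. (2026, §2.5 and Table 1) leave the following problem open, and report numerical evidence for a negative answer:

*Can overparameterization remove all singular points of the product-of-exponentials ansatz?*

We answer this question for all generators and all $M$.

### Contributions

We use only the following property of (C). It persists when fixed gates are inserted and when parameters are shared between gates.

**Assumption 1 (Quasi-periodic model).** The set $\mathcal N$ is a compact connected analytic submanifold, without boundary, of a Euclidean space. It has positive dimension and finite fundamental group. The map $\Phi\colon\mathbb R^M\to\mathcal N$ is *quasi-periodic*, meaning that

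$$
\Phi(\theta)=\hat\Phi(A\theta)
$$

for a real matrix $A\in\mathbb R^{K\times M}$ and an analytic, $\mathbb Z^K$-periodic map $\hat\Phi\colon\mathbb R^K\to\mathcal N$.

No arithmetic condition is placed on $A$. Formal versions of the next statement appear in Sections 3 and 4.

**Theorem 1.1 (Informal).** *If $G$ is not abelian, every circuit (C) has a singular point in every sufficiently large ball of parameters. For almost every target state, some singular point is a spurious critical point of the infidelity. If $M>2D$ and the generators are randomly perturbed, the rank of the Jacobian never drops below $D-1$.*

The existence of singular points rests on two arguments.

1. **Analytic argument (Lemmas 3.1 and 3.2).** If an analytic quasi-periodic function has no critical value in an interval, then compact sets can be pushed down across that interval. This holds even when the gradient is not bounded away from zero.
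2. **Topological argument (Lemma 3.3).** We join $\Phi(\theta)$ to a fixed point of $\mathcal N$ by a chain of springs. The homology of the loop space of $\mathcal N$ prevents all chains from being contracted at once. Hence some stretched chain is in equilibrium, and its first spring pulls in a direction that the Jacobian misses.

The second argument is an adaptation of classical Morse theory. The first is the main technical contribution.

### Related work

Wiedmann et al. (2026) show that overparameterization does not remove the singular points of a different model, the $\mathrm{SU}(d)$-gate ansatz. They also construct locally surjective parameterizations, with $d^2$ and $2(d^2-1)$ parameters, that are not of the form (C). Larocca et al. (2023) define overparameterization by saturation of the rank of the quantum Fisher information at one point or more. Whether singular controls obstruct optimization has been debated in quantum control (Russell et al., 2017; Zhdanov, 2018). Other work shows that underparameterized circuits can have many poor local minima (You and Wu, 2021; Anschuetz and Kiani, 2022), and that large random circuits can be trained from a random start (You et al., 2022).

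The closest mathematical result comes from robotics. Gottlieb (1986) proved that a smooth map from a torus to $\mathrm{SO}(3)$ has singular points, using the fact that a submersion between compact manifolds is a fibre bundle. The same reasoning applies to (C) when every gate is periodic, as Pauli rotations are. We regard that case as classical.

A generator with incommensurate eigenvalue gaps gives a non-periodic gate. Examples are cost Hamiltonians with generic real weights and the random Hamiltonians of Kiani et al. (2020). For these, the fibre bundle argument shows only that the smallest singular value of the Jacobian has infimum zero. That conclusion holds for the locally surjective constructions above as well, so it cannot decide the question. Approximation by periodic circuits does not decide it either, since their singular points may escape to infinity.

Critical point theory with one almost periodic variable was developed by Serra et al. (1996). Several variables behave differently: an almost periodic function may then have no local minimum (Spradlin, 1996). Our deformation lemma combines o-minimal geometry with the construction of finite-sum sets from recurrent points (Furstenberg, 1981). The chains of springs follow the broken-geodesic method (Milnor, 1963) and Serre's (1951) existence proof for geodesics. Our smoothed bound combines a small-ball estimate with a net over the parameters, as Bhojanapalli et al. (2018) and Pumir et al. (2018) do for low-rank semidefinite programs.

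### Notation

Matrices carry the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$ and its norm $\|\cdot\|$. The $j$th largest singular value of a linear map $J$ is $s_j(J)$. "Analytic" means real-analytic. For a sequence $(\gamma_i)$ and a finite index set $I$, we write $\gamma_I=\sum_{i\in I}\gamma_i$, with $\gamma_\emptyset=0$. "Definable" means globally subanalytic. Appendix A lists the facts we use about definable sets.

## 2 Geometric framework and singular points

**Definition 2.1 (Singular point).** A point $\theta$ is *singular* for a smooth map $\Phi\colon\mathbb R^M\to\mathcal N$ if $\operatorname{rank}\mathrm d\Phi(\theta)<\dim\mathcal N$.

For the circuit (C), we identify the differential with the linear map $J(\theta)\colon\mathbb R^M\to\mathfrak g$ whose columns are

$$
\Omega_l(\theta)=U^{-1}\partial_lU=U_{<l}^{-1}X_lU_{<l},\qquad U_{<l}=e^{\theta_{l-1}X_{l-1}}\cdots e^{\theta_1X_1}. \tag{1}
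$$

**Lemma 2.1.** *The map $U\colon\mathbb R^M\to G$ is quasi-periodic. It remains so if fixed elements of $G$ are inserted between the gates, or if the angles are linear functions of the trainable parameters.*

*Proof.* The closure of $\{e^{tX_l}:t\in\mathbb R\}$ in $G$ is a torus. Hence $e^{tX_l}=\iota_l(ta_l)$ for a vector $a_l\in\mathbb R^{k_l}$ and an analytic $\mathbb Z^{k_l}$-periodic homomorphism $\iota_l\colon\mathbb R^{k_l}\to G$. Take for $\hat U$ the product of the maps $\iota_l$ and the fixed gates, with a separate argument for each $\iota_l$. ∎

Now let Assumption 1 hold. By the tubular neighborhood theorem, there is an $r\in(0,1]$ with the following property. The nearest-point projection $\pi$ is smooth on the open $r$-neighborhood of $\mathcal N$, and $\pi(y+\nu)=y$ for each normal vector $\nu$ at $y$ with $\|\nu\|<r$. In particular, for $y,y'\in\mathcal N$,

$$
\|y'-y\|<r\ \text{ and }\ y'-y\perp \mathrm T_y\mathcal N\quad\Longrightarrow\quad y'=y. \tag{2}
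$$

**Definition 2.2 (Chain energy).** Given $q\in\mathcal N$ and $n\ge1$, define $E_n\colon\mathbb R^M\times\mathcal N^n\to\mathbb R$ by

$$
E_n(\theta,y_1,\dots,y_n)=\sum_{j=0}^n\|y_{j+1}-y_j\|^2,\qquad y_0=\Phi(\theta),\quad y_{n+1}=q.
$$

Differentiating, the critical points of $E_n$ are the solutions of

$$
y_1-y_0\perp\operatorname{range}\mathrm d\Phi(\theta), \tag{3}
$$

$$
y_{j+1}-2y_j+y_{j-1}\perp \mathrm T_{y_j}\mathcal N\qquad(1\le j\le n). \tag{4}
$$

## 3 Existence of singular points and smoothed analysis

The main theorem is proved in Appendix E.

**Theorem 3.1.** *Under Assumption 1, $\Phi$ has a singular point. Moreover, there is an $R_0<\infty$, depending on $\Phi$, such that every ball of radius $R_0$ in $\mathbb R^M$ contains one.*

We look for a critical point of $E_n$ with positive energy. Morse theory usually finds such points by following the gradient flow. Here the flow might run to infinity along a valley whose slope tends to zero.

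To avoid this, we tile $\mathbb R^M$ with unit cubes. We leave a cube only at a level that is critical on one of its faces. An escape to infinity then produces an infinite walk through the cubes along which these levels strictly decrease. The first lemma excludes such walks.

**Lemma 3.1.** *Let $B\subset\mathbb R^k$ be bounded, and let $\mathcal C\subset B\times\mathbb R$ be definable with a finite fibre over each point of $B$. Let $S\subset\mathbb R^k$ be finite. There is no infinite sequence $(x_j,c_j)\in\mathcal C$ such that $x_{j+1}-x_j\in S$ and $c_{j+1}<c_j$ for all $j$.*

Given a function $F$, we say that a set $\mathcal K$ *can be pushed into* $\mathcal K'$ if there is a homotopy from the inclusion of $\mathcal K$ to a map into $\mathcal K'$ along which $F$ does not increase. This relation is transitive.

**Lemma 3.2.** *Let $Y$ be a compact analytic manifold without boundary. Let $F(\theta,y)=\hat F(A\theta,y)$, where $\hat F\colon\mathbb R^K\times Y\to\mathbb R$ is analytic and $\mathbb Z^K$-periodic in its first argument. Suppose $F$ has no critical point with value in $[a,b]$. Then every compact subset of $\{F\le b\}$ can be pushed into $\{F<a\}$.*

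**Lemma 3.3.** *Under Assumption 1, for each $q\in\mathcal N$ there is an $n$ such that $E_n$ has a critical point with $0<E_n<r^2$.*

These lemmas are proved in Appendices B, C and D.

Theorem 3.1 forces the loss of one direction. For circuits with enough gates, no larger loss can be forced: an arbitrarily small random perturbation of the generators removes all larger rank deficiencies.

**Theorem 3.2.** *Let $D\ge2$, and let $\bar X_1,\dots,\bar X_M\in\mathfrak g$ be arbitrary. In (C), take $X_l=\bar X_l+\sigma W_l$, where $\sigma>0$ and the $W_l$ are independent standard Gaussian vectors in $\mathfrak g$.*

1. *If $M>2D$, then almost surely $\operatorname{rank}J(\theta)\ge D-1$ for all $\theta\in\mathbb R^M$.*
2. *Let $M\ge4D$, $R\ge1$ and $\beta=1+\max_l\|\bar X_l\|+\sigma(\sqrt D+\sqrt{2M})$. With probability at least $1-2^{-M}-Me^{-M}$,*

$$
s_{D-1}(J(\theta))\ge\frac{\sigma^4}{(56RM)^2\beta^5}\qquad\text{for all }\theta\in[-R,R]^M.
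$$

The proof is in Appendix F.

## 4 Applications

### Local surjectivity

The first corollary answers the question from the introduction. Parts 1 and 2 also hold with fixed gates and shared parameters.

**Corollary 4.1.** *Let $G$ be non-abelian, and let $U$ be any circuit (C).*

1. *Every sufficiently large ball in $\mathbb R^M$ contains a point where $\operatorname{rank}J(\theta)<D$. In particular, $U$ is not locally surjective.*
2. *Suppose $G$ is semisimple. Let $\rho_1,\dots,\rho_m$ be input density matrices, not all fixed by $G$. Then $\theta\mapsto(U(\theta)\rho_iU(\theta)^*)_{i\le m}$ has singular points as a map into the $G$-orbit of $(\rho_i)_{i\le m}$.*
3. *For the perturbed generators of Theorem 3.2 with $M>2D$, almost surely $\min_\theta\operatorname{rank}J(\theta)=D-1$.*

*Proof.* The adjoint group $\mathcal N=\operatorname{Ad}(G)\subset\operatorname{End}(\mathfrak g)$ is compact, connected, semisimple and of positive dimension. Its fundamental group is finite by Weyl's theorem. By Lemma 2.1, Theorem 3.1 applies to $\operatorname{Ad}\circ U$. Since $\operatorname{Ad}\colon G\to\mathcal N$ is a submersion, each singular point of $\operatorname{Ad}\circ U$ is singular for $U$. This proves Part 1.

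In Part 2, the orbit is a compact connected analytic submanifold $G/H$ of positive dimension. The sequence $\pi_1(G)\to\pi_1(G/H)\to\pi_0(H)$ is exact and its outer terms are finite. So Theorem 3.1 applies again. Part 3 follows from Part 1 and Theorem 3.2. ∎

If $G$ is abelian, then $\Omega_l=X_l$, and any spanning family of generators is locally surjective. Thus *a locally surjective circuit (C) exists if and only if $G$ is abelian*. Restricting to a small non-abelian algebra, such as that of free fermions, does not help.

For a single pure input, the rank in Part 2 is the rank of the quantum Fisher information matrix. That rank therefore cannot equal the dimension of the orbit everywhere.

### State preparation

Fix a unit vector $\psi_0\in\mathbb C^d$ and let $\psi(\theta)=U(\theta)\psi_0$. To prepare a unit vector $\varphi$, one minimizes the infidelity

$$
f_\varphi(\theta)=1-|\varphi^*\psi(\theta)|^2.
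$$

This is the eigensolver loss for the Hamiltonian $I-\varphi\varphi^*$. As a function of the state, it has no critical values other than $0$ and $1$. Any other critical value is created by the parameterization.

**Corollary 4.2.** *For every circuit (C), every input $\psi_0$ and almost every unit vector $\varphi$, there is a singular point $\theta$ of the map $\psi\psi^*$ into the pure states such that*

$$
\nabla f_\varphi(\theta)=0\qquad\text{and}\qquad 0<f_\varphi(\theta)<1.
$$

The proof is in Appendix G. In particular, for almost every target, no gradient domination inequality $\|\nabla f_\varphi\|^2\ge\mu f_\varphi(1-f_\varphi)$ with $\mu>0$ holds on all of $\mathbb R^M$. The corresponding inequality does hold on the space of states.

## 5 Conclusion

No product-of-exponentials circuit on a non-abelian compact group is locally surjective, however many gates it has. The smallest achievable worst-case rank deficiency is exactly one, and random perturbation attains it once $M>2D$. For almost every state preparation problem, the singular points create critical points of the loss.

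We do not claim that these critical points are local minima, or that gradient descent from a random start converges to them. The results show that a global convergence proof for these circuits has to deal with singular points, because no choice of generators removes them.

## Appendix A. Definable sets and finite sums

We work in the o-minimal structure $\mathbb R_{\mathrm{an}}$. Facts (D1)–(D3) are in van den Dries and Miller (1996). For (D4), see van den Dries (2005) and Lion and Speissegger (2004).

- **(D1)** Semialgebraic sets are definable. So are the restrictions of analytic functions to compact boxes or balls inside their domains. Definability is preserved by Boolean operations, products and projections, hence by first-order formulas.
- **(D2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family of finite sets, the cardinalities are bounded.
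- **(D3)** Definable injections preserve dimension. A definable subset of $\mathbb R^k$ has dimension $k$ exactly when it has nonempty interior, and its boundary always has dimension less than $k$. A definable set of dimension $e$ is the disjoint union of a relatively open analytic $e$-dimensional submanifold and a definable set of smaller dimension.
- **(D4)** Suppose a sequence of nonempty compact sets belongs to one uniformly bounded definable family, and each has dimension at most $e$. Then any Hausdorff limit of the sequence is definable and has dimension at most $e$.

The next lemma says that a definable set can contain all finite sums of a summable sequence only if it has room for the span of a tail.

**Lemma A.1.** *Let $\gamma_i\in\mathbb R^k$ satisfy $\sum_i\|\gamma_i\|<\infty$. Suppose a definable set $Z$ contains $\gamma_I$ for every finite $I\subset[i_0,\infty)$. Then $\dim\operatorname{span}\{\gamma_i:i\ge i_1\}\le\dim Z$ for some $i_1$.*

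*Proof.* Call a definable set $V$ *large at $p$* if there is an index $i$ such that $p+\gamma_I\in V$ for all finite $I\subset[i,\infty)$. Two properties follow from the definition.

- **(a)** Every ball centered at $p$ is large at $p$. The intersection of two sets that are large at $p$ is large at $p$.
- **(b)** If $V$ is large at $p$ with index $i$, then $V$ is large at $p+\gamma_I$ for each finite $I\subset[i,\infty)$. Indeed, any index at least $i$ and beyond $I$ works.

Let $e\le\dim Z$ be the least dimension of a definable set that is large at some point. Choose $V$ of dimension $e$, large at $p$ with index $i$. Write $V=V^\circ\cup V'$ as in (D3), with $\dim V'<e$. By minimality, $V'$ is not large at $p$. Hence $p+\gamma_I\in V^\circ$ for some finite $I\subset[i,\infty)$, and $V$ is large at this point by (b). Translate the point to the origin.

Let $H$ be the tangent space of $V^\circ$ at $0$. By (a), we may shrink $V$ to a graph

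$$
V=\{u+h(u):u\in H,\ \|u\|<2\rho\}.
$$

Here $h$ takes values in $H^\perp$, is analytic near the closed ball, and satisfies $h(0)=0$ and $\mathrm dh(0)=0$.

For every finite $I$ in a sufficiently far tail, we have $\gamma_I=u_I+h(u_I)$ with $\|u_I\|<\rho$. By (a) and (b), the set

$$
V\cap(V-\gamma_I)\cap\{x:\|x\|<\rho\}
$$

is large at $0$, so it has dimension $e$. It projects injectively into $H$, and its projection therefore has nonempty interior. Each $u$ in that projection satisfies

$$
h(u+u_I)=h(u)+h(u_I).
$$

By analyticity, this identity holds for all $\|u\|<\rho$. Differentiating at $u=0$ gives $\mathrm dh(u_I)=0$.

It follows that the definable set $\{u+h(u)\in V:\mathrm dh(u)=0\}$ is large at $0$. It too has dimension $e$. Thus $\mathrm dh$ vanishes on a nonempty open set, and $h\equiv0$. Hence $\gamma_i\in H$ for all large $i$, and $\dim H=e\le\dim Z$. ∎

## Appendix B. Proof of Lemma 3.1

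Suppose such a sequence $(x_j,c_j)_{j\ge0}$ exists.

**Reduction to a function.** By (D2), the fibres of $\mathcal C$ have bounded cardinality. Append to $x_j$ one coordinate recording the position of $c_j$ in its ordered fibre. The extended points still lie in a bounded set, and their increments still lie in a finite set. We may therefore assume that $c_j=g(x_j)$ for a definable function $g$ with bounded domain $B$.

**A recurrent walk.** The shift acts continuously on the compact space $\overline B^{\,\mathbb N}$. By Birkhoff's recurrence theorem, the orbit closure of $(x_j)$ contains a recurrent point $(z_j)$. Its increments lie in $S$.

Because $S$ is finite, two walks that are close enough on a time interval have exactly the same increments there. Recurrence therefore lets us choose integers $n_1,n_2,\dots$ inductively so that, with $N_i=n_1+\dots+n_i$ and $N_0=0$,

$$
n_i>N_{i-1},\qquad \|z_{n_i}-z_0\|\le2^{-i},\qquad z_{n_i+j}-z_{n_i}=z_j-z_0\quad(0\le j\le N_{i-1}).
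$$

Set $\gamma_i=z_{n_i}-z_0$. Induction on $\max I$ gives $z_{n_I}=z_0+\gamma_I$ for every finite $I$.

Since $(z_j)$ lies in the orbit closure of $(x_j)$, for each $m$ there is an index $p_m$ such that

$$
x_{p_m+j}-x_{p_m}=z_j-z_0\qquad(0\le j\le N_m).
$$

Put $w_m=x_{p_m}$ and $t_m=c_{p_m+N_{m-1}}$. For $I\subset\{1,\dots,m-1\}$, we have $n_I\le N_{m-1}<n_I+n_m\le N_m$. As $(c_j)$ is strictly decreasing,

$$
g(w_m+\gamma_I)\ \ge\ t_m\ >\ g(w_m+\gamma_I+\gamma_m). \tag{5}
$$

In particular, $\gamma_m\ne0$.

**A limit of boundaries.** The subspaces $\operatorname{span}\{\gamma_j:j\ge i\}$ decrease with $i$. They therefore equal a fixed subspace $L\ne\{0\}$ for all $i\ge i_0$. For $m\ge i_0$, let $Z_m$ be the boundary, relative to $L$, of

$$
\{u\in L:\ w_m+u\in B,\ g(w_m+u)\ge t_m\}.
$$

The sets $Z_m$ are compact and belong to one uniformly bounded definable family, indexed by $(w,t)\in B\times\mathbb R$. By (D3), their dimensions are less than $\dim L$.

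Let $I\subset[i_0,m-1]$. By (5), the segment from $\gamma_I$ to $\gamma_I+\gamma_m$ starts inside the displayed set and ends outside it. So $Z_m$ is nonempty and has a point within $2^{-m}$ of $\gamma_I$.

Take a subsequence of $(Z_m)$ that converges in Hausdorff distance to a compact set $Z$. Then $Z$ contains $\gamma_I$ for every finite $I\subset[i_0,\infty)$. By (D4), $Z$ is definable and $\dim Z<\dim L$. Lemma A.1 gives $\dim L\le\dim Z$, a contradiction. ∎

## Appendix C. Proof of Lemma 3.2

**Critical values of cubes.** A *cube* is a set $Q=\nu+[0,1]^M$ with $\nu\in\mathbb Z^M$. Two cubes are *neighbors* if they intersect. A *wall* is a set $\{\theta_i=m\}\times Y$ with $m\in\mathbb Z$. Let $C(Q)$ be the set of critical values of the restrictions of $F$ to $\tau\times Y$, where $\tau$ runs over the relatively open faces of $Q$ of all dimensions.

Let $x(Q)\in[0,1)^K$ be the fractional part of $A\nu$. For $u\in[0,1]^M$,

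$$
F(\nu+u,y)=\hat F(x(Q)+Au,y).
$$

For any $x\in[0,1]^K$, define a set of critical values in the same way from the function $(u,y)\mapsto\hat F(x+Au,y)$. Let $\mathcal C\subset[0,1]^K\times\mathbb R$ have these sets as its fibres. The fibre over $x(Q)$ is $C(Q)$.

Covering $Y$ by finitely many compact coordinate boxes shows, by (D1), that $\mathcal C$ is definable. Its fibres have measure zero by Sard's theorem, so they are finite by (D2).

If $Q$ and $Q'$ are neighbors, then $x(Q')-x(Q)$ belongs to the finite set

$$
S=\big(A\{-1,0,1\}^M+\mathbb Z^K\big)\cap(-1,1)^K.
$$

Lemma 3.1 now gives the following statement.

> **(W)** There is no infinite sequence of cubes $Q_i$, each a neighbor of the next, with strictly decreasing values chosen from the sets $C(Q_i)$.

**Crossing one level.** For a finite family $\mathcal Q$ of cubes, define the compact set

$$
\mathcal X(\mathcal Q,t)=\{F\le t\}\cap\bigcup_{Q\in\mathcal Q}(Q\times Y).
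$$

Let $\mathcal Q^c$ consist of $\mathcal Q$ and all neighbors of those $Q\in\mathcal Q$ for which $c\in C(Q)$. We claim that for each $c\in[a,b]$ there is an $\varepsilon>0$ such that

$$
\mathcal X(\mathcal Q,c+\varepsilon)\ \text{ can be pushed into }\ \mathcal X(\mathcal Q^c,c-\varepsilon). \tag{6}
$$

Call $Q\in\mathcal Q$ *good* if $c\notin C(Q)$. For each $p\in\mathcal X(\mathcal Q,c)$ with $F(p)=c$, we choose a compactly supported smooth vector field $v_p$. It will satisfy $\mathrm dF(v_p)\le0$ everywhere, with strict inequality at $p$.

- Suppose $p$ lies over a good cube. Then $F$ is not critical at $p$ along the open face containing it. So some vector at $p$ decreases $F$ and is tangent to all walls through $p$. Extend it with constant coefficients in a product chart. Multiply by a nonnegative bump function whose support meets no other wall and lies where the field decreases $F$. The resulting $v_p$ is tangent to every wall.
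- Suppose $p$ lies over no good cube. By hypothesis, $p$ is not critical for $F$. Take $-\nabla F$, for any Riemannian metric, times a nonnegative bump function whose support avoids $Q\times Y$ for every good $Q$.

By compactness, a finite sum $v$ of these fields satisfies $\mathrm dF(v)<0$ on $\mathcal X(\mathcal Q,c)\cap\{F=c\}$. Over the good cubes, $v$ agrees with a field tangent to every wall. Its flow therefore preserves $Q\times Y$ for each good $Q$.

Let $\Psi$ be the flow of $v$ for a positive time so short that $\theta$ moves by less than $1$. Points over the remaining cubes of $\mathcal Q$ end over neighbors of those cubes. Thus $\Psi$ maps all points over $\mathcal Q$ to points over $\mathcal Q^c$. Also, $F\circ\Psi<c$ on $\mathcal X(\mathcal Q,c)$. By compactness, $F\circ\Psi\le c-\varepsilon$ on $\mathcal X(\mathcal Q,c+\varepsilon)$ for some $\varepsilon>0$. This proves (6).

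**Finitely many cubes suffice.** Let $\mathcal K\subset\{F\le b\}$ be compact. Choose a finite family $\mathcal Q_0$ with $\mathcal K\subset\mathcal X(\mathcal Q_0,b)$, and set $c_0=+\infty$. Given $\mathcal Q_j$ and $c_j$, let $c_{j+1}$ be the largest element of

$$
[a,b]\cap(-\infty,c_j)\cap\bigcup_{Q\in\mathcal Q_j}C(Q),
$$

and set $\mathcal Q_{j+1}=(\mathcal Q_j)^{c_{j+1}}$. Stop if this finite set is empty.

Suppose the process never stops. Each $C(Q)$ is finite, so infinitely many cubes appear. To a cube that first appears in $\mathcal Q_j$, with $j\ge1$, assign as parent a neighbor $Q\in\mathcal Q_{j-1}$ with $c_j\in C(Q)$. This defines an infinite forest with finitely many roots and fewer than $3^M$ children per vertex.

By König's lemma, the forest has an infinite branch $Q_0,Q_1,\dots$. These cubes first appear at stages $j_0<j_1<\cdots$, and $c_{j_{i+1}}\in C(Q_i)$. These values strictly decrease, which contradicts (W). Hence the process stops.

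**Crossing the interval.** For $t\in[a,b]$, let $\mathcal Q(t)=\mathcal Q_j$, where $j$ is the number of indices $i\ge1$ with $c_i>t$. These families grow as $t$ decreases. If $t\in C(Q)$ for some $Q\in\mathcal Q(t)$, then $t=c_{j+1}$. Otherwise $\mathcal Q(t)^t=\mathcal Q(t)$. In both cases,

$$
\mathcal Q(t)^t\subseteq\mathcal Q(s)\qquad(a\le s<t). \tag{7}
$$

Let $t_*$ be the infimum of those $t\in[a,b]$ for which $\mathcal K$ can be pushed into $\mathcal X(\mathcal Q(t),t)$. The value $t=b$ qualifies. Take $\varepsilon$ from (6) for the family $\mathcal Q(t_*)$ and the level $t_*$.

Some $t\in[t_*,t_*+\varepsilon]$ qualifies, and $\mathcal Q(t)\subseteq\mathcal Q(t_*)$. So $\mathcal K$ can be pushed into $\mathcal X(\mathcal Q(t_*),t_*+\varepsilon)$, and from there into $\mathcal X(\mathcal Q(t_*)^{t_*},t_*-\varepsilon)$.

If $t_*>a$, then (7) shows that $\max(a,t_*-\varepsilon)$ qualifies, contradicting the definition of $t_*$. Thus $t_*=a$, and $\mathcal K$ has been pushed into $\{F<a\}$. ∎

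## Appendix D. Proof of Lemma 3.3

We use the following theorem of Serre (1951). *The loop space of a compact simply connected manifold, without boundary and of positive dimension, has nonzero rational homology in infinitely many degrees.*

Consider the space

$$
\mathcal P=\{(\theta,\omega):\ \omega\in C([0,1],\mathcal N),\ \omega(0)=\Phi(\theta),\ \omega(1)=q\}
$$

with the uniform topology. It is the pullback of the path fibration of $\mathcal N$ to the contractible space $\mathbb R^M$. It is therefore homotopy equivalent to the loop space of $\mathcal N$.

One component of that loop space is the loop space of the universal cover of $\mathcal N$, and this cover is compact by Assumption 1. By Serre's theorem, there is a nonzero class $\zeta\in H_k(\mathcal P;\mathbb Q)$ for some $k>M$. It is represented by a cycle in a compact set $\mathcal K\subset\mathcal P$.

**Discretization.** Let $\mathsf S_n\colon\mathcal P\to\mathbb R^M\times\mathcal N^n$ keep $\theta$ and sample $y_j=\omega(j/(n+1))$. Conversely, take a chain whose steps are all shorter than $r$. Let $\mathsf P_n$ keep $\theta$, interpolate $y_0,\dots,y_{n+1}$ linearly at these times, and apply $\pi$. This is a continuous map into $\mathcal P$, defined in particular on $\{E_n<r^2\}$.

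Two maps into $\mathcal P$ are homotopic if they have the same $\theta$-component and their paths are at uniform distance less than $r$: interpolate linearly and apply $\pi$. The paths in a compact subset of $\mathcal P$ are equicontinuous. Hence, on any such subset, $\mathsf P_n\mathsf S_n$ is defined and homotopic to the inclusion for all large $n$.

Replace $\mathcal K$ by its image under one such map. We may then assume that all paths in $\mathcal K$ are $\Lambda$-Lipschitz for some $\Lambda$. Now choose $n$ so large that $\mathsf P_n\mathsf S_n$ is homotopic to the inclusion on this new $\mathcal K$, and

$$
E_n\le\frac{\Lambda^2}{n+1}\le b:=\frac{r^2}{2}\qquad\text{on }\mathsf S_n(\mathcal K).
$$

**Contraction.** Put $a=r^2/(2n+2)$, and suppose $E_n$ has no critical point with value in $[a,b]$. Lemma 3.2 applies to $E_n$, with $Y=\mathcal N^n$. It pushes $\mathsf S_n(\mathcal K)$ into $\{E_n<a\}$ without leaving $\{E_n\le b\}$. Composing this homotopy with $\mathsf P_n$ shows that $\zeta$ is in the image of

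$$
(\mathsf P_n)_*\colon H_k(\{E_n<a\};\mathbb Q)\to H_k(\mathcal P;\mathbb Q).
$$

By Cauchy–Schwarz, a chain with $E_n<a$ has length at most $\sqrt{(n+1)E_n}<r$. Its polygon thus lies in the open Euclidean ball $B(q,r)$. Within this ball, deform the polygon linearly to the segment from $\Phi(\theta)$ to $q$, and apply $\pi$.

Consequently, on $\{E_n<a\}$, the map $\mathsf P_n$ is homotopic to one that depends on $\theta$ alone. That map factors through $\Phi^{-1}(B(q,r))$. This is an open subset of $\mathbb R^M$, so it has no homology in degree $k>M$. Hence $\zeta=0$, a contradiction.

Therefore $E_n$ has a critical point with value in $[a,b]\subset(0,r^2)$. ∎

## Appendix E. Proof of Theorem 3.1

Take any $q\in\mathcal N$ and a critical point given by Lemma 3.3. All steps of its chain are shorter than $r$.

If $y_1=y_0$, then (4) and (2) give $y_2=y_1$. By induction all the $y_j$ coincide, which contradicts $E_n>0$. Thus $y_1\ne y_0$. By (2), the orthogonal projection of $y_1-y_0$ onto $\mathrm T_{y_0}\mathcal N$ is nonzero. By (3), it is orthogonal to the range of $\mathrm d\Phi(\theta)$. Hence $\theta$ is singular.

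For the second assertion, let $T$ be the closure of the image of $A\mathbb R^M$ in $\mathbb R^K/\mathbb Z^K$. For $t\in T$, the map $\Phi_t(\theta)=\hat\Phi(t+A\theta)$ also satisfies Assumption 1. The closed sets

$$
T_m=\{t\in T:\ \Phi_t\text{ has a singular point with }\|\theta\|\le m\},\qquad m=1,2,\dots,
$$

therefore cover $T$. By Baire's theorem, some $T_m$ has nonempty interior in $T$. By density of $A\mathbb R^M$ and compactness, finitely many translates $T_m-A\theta^{(i)}$ cover $T$.

Given $\theta_0\in\mathbb R^M$, we thus have $A(\theta_0+\theta^{(i)})\in T_m$ for some $i$. So $\Phi$ has a singular point within distance $R_0=m+\max_i\|\theta^{(i)}\|$ of $\theta_0$. ∎

## Appendix F. Proof of Theorem 3.2

Fix any $\beta,R\ge1$ and $0<\eta\le1$. Let $\mathcal E$ be the event that $\max_l\|X_l\|\le\beta$ and that $s_{D-1}(J(\theta))\le\eta$ for some $\theta\in[-R,R]^M$.

On $\mathcal E$, the last two left singular vectors of $J(\theta)$ give a map $P\colon\mathfrak g\to\mathbb R^2$ with orthonormal rows such that $\|P\Omega_l(\theta)\|\le\eta$ for all $l$. By (1), $\|\Omega_l\|\le\beta$. Moreover, $\partial_m\Omega_l=[\Omega_l,\Omega_m]$ for $m<l$, and $\partial_m\Omega_l=0$ otherwise. Hence

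$$
\|\Omega_l(\theta)-\Omega_l(\theta')\|\le2\beta^2M\|\theta-\theta'\|_\infty.
$$

Choose two deterministic nets:

- a net of $[-R,R]^M$ with $\ell_\infty$-radius $\eta/(2\beta^2M)$ and at most $(3R\beta^2M/\eta)^M$ points;
- a net of the maps with two orthonormal rows, consisting of such maps, with Frobenius radius $\eta/\beta$. The volume bound gives one with at most $(1+2\sqrt2\beta/\eta)^{2D}\le(4\beta/\eta)^{2D}$ points.

On $\mathcal E$, some pair $(\theta',P')$ of net points satisfies $\|P'\Omega_l(\theta')\|\le3\eta$ for all $l$.

Fix a pair of net points and condition on $X_1,\dots,X_{l-1}$. Then $U_{<l}(\theta')$ is fixed, and conjugation by it is an isometry of $\mathfrak g$. So $P'\Omega_l(\theta')$ is Gaussian in $\mathbb R^2$ with covariance $\sigma^2I$. Whatever its mean, it lies in the disc of radius $3\eta$ with probability at most $9\eta^2/(2\sigma^2)$.

Multiplying these conditional bounds over $l$ and summing over the nets gives

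$$
\mathbb P(\mathcal E)\le\left(\frac{4\beta}{\eta}\right)^{2D}\left(\frac{14R\beta^2M\eta}{\sigma^2}\right)^M. \tag{8}
$$

If $M>2D$, the right-hand side tends to zero with $\eta$. A countable union over integer values of $\beta$ and $R$ proves Part 1.

If $M\ge4D$, the right-hand side of (8) is at most $\big(28RM\beta^{5/2}\sqrt\eta/\sigma^2\big)^M$. Take $\beta$ as in the theorem and $\eta=\sigma^4/((56RM)^2\beta^5)$. Then $\eta\le1$, since $\sigma\le\beta$, and the bound equals $2^{-M}$.

Gaussian concentration gives $\mathbb P(\|W_l\|>\sqrt D+\sqrt{2M})\le e^{-M}$. So $\max_l\|X_l\|\le\beta$ except with probability at most $Me^{-M}$. This proves Part 2. ∎

## Appendix G. Proof of Corollary 4.2

Let $\mathcal N\cong\mathbb{CP}^{d-1}$ be the manifold of rank-one orthogonal projectors, and let $\Phi(\theta)=\psi(\theta)\psi(\theta)^*$. Since $\mathcal N$ is simply connected, Assumption 1 holds by Lemma 2.1.

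Apply Lemma 3.3 with $q=\varphi\varphi^*$. Write the resulting critical chain as $y_j=u_ju_j^*$, with unit vectors $u_j$ and $u_0=\psi=\psi(\theta)$. Consecutive projectors are at distance less than $r\le1$, so consecutive vectors are not orthogonal. We may thus choose the phases successively so that $u_{j+1}^*u_j>0$.

As in Appendix E, $y_1\ne y_0$ and $\theta$ is singular for $\Phi$. Write $u_1=\alpha\psi+\alpha'\chi$, where $\alpha,\alpha'>0$ and $\chi$ is a unit vector with $\chi^*\psi=0$. Let $V$ be the real span of $\psi$ and $\chi$.

**The chain stays in $V$.** The tangent space of $\mathcal N$ at $uu^*$ is $\{wu^*+uw^*:w^*u=0\}$. A Hermitian matrix $B$ is orthogonal to it exactly when $(I-uu^*)Bu=0$. Equation (4) therefore reads

$$
(u_{j-1}^*u_j)\,u_{j-1}+(u_{j+1}^*u_j)\,u_{j+1}=\big(|u_{j-1}^*u_j|^2+|u_{j+1}^*u_j|^2\big)\,u_j.
$$

All coefficients are real and positive. By induction, $u_j\in V$ for every $j$. After multiplying $\varphi$ by a phase, which does not change $f_\varphi$, we have $\varphi\in V$.

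**The point $\theta$ is critical.** Since $\|\psi\|\equiv1$, we have $\operatorname{Re}(\psi^*\partial_l\psi)=0$. Equation (3) then gives

$$
0=\langle y_1-y_0,\partial_l\Phi\rangle=2\alpha\alpha'\operatorname{Re}(\chi^*\partial_l\psi).
$$

So $\operatorname{Re}(v^*\partial_l\psi)=0$ for all $v\in V$ and all $l$. At $\theta$, the overlap $z_\varphi=\varphi^*\psi$ is therefore real, and its partial derivatives are purely imaginary. It follows that

$$
\partial_lf_\varphi=-2\operatorname{Re}(\overline{z_\varphi}\,\partial_lz_\varphi)=0\qquad\text{for all }l.
$$

**The value is almost never $0$ or $1$.** If $f_\varphi(\theta)=0$, then $\varphi\varphi^*$ is a critical value of $\Phi$. By Sard's theorem, such targets form a null set.

If $f_\varphi(\theta)=1$, then $z_\varphi(\theta)=0$ and $\mathrm dz_\varphi(\theta)$ has real rank at most one. So $0$ is a critical value of $z_\varphi\colon\mathbb R^M\to\mathbb C$, a property that does not depend on the phase of $\varphi$. The map $(\theta,\varphi)\mapsto\varphi^*\psi(\theta)$ on $\mathbb R^M\times S^{2d-1}$ is a submersion along its zero set, as one sees by varying $\varphi$ in the directions $\psi$ and $i\psi$. By parametric transversality, these targets also form a null set.

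For every other target, $0<f_\varphi(\theta)<1$. ∎
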